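# Limits of Proactive Retention Aware Caching with Perfect Prediction and Coding

Claude

*Autonomous unpublished manuscript*

***Abstract*—Proactive retention aware caching (PRAC) chooses how long each node keeps each file so as to minimize storage cost plus multicast download cost. We ask how far this cost can fall if all requests are known in advance, caches can be rewritten from overheard multicasts, and files can be coded arbitrarily. We assume independent stationary requests, linear storage cost and large caches. For identical nodes with arbitrary file popularities, we prove an explicit lower bound in the limit of many nodes and long frames, with the library fixed. A simple periodic policy attains it exactly when storing a file at all nodes for one slot costs at least one multicast. At lower storage prices, periodic parity transmissions approach the bound as its value grows relative to the price, and coding across files is necessary. We give instances on which, in the limit, neither prediction nor coding across files improves PRAC alone, but their combination does. For any number $N$ of heterogeneous nodes and long frames, the largest possible improvement over PRAC is a factor $\Theta(\sqrt N)$.**

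## I. Introduction

Keeping a file in a cache has a price, either as rent for cloud storage or as wear of flash memory. Shukla and Abouzeid [1] capture this in the PRAC problem. Whole files are loaded at the start of a frame, each is kept for a chosen retention time, and misses are served by multicast. With linear storage cost and large caches, the problem separates over files and is solvable in polynomial time.

In this paper we study how far the PRAC optimum is from the best that the same network can do. There are three ways to do better. First, future requests are sometimes known outright, which is one of the motivations given in [1]. Second, a node hears every multicast and could refill its cache during the frame. Third, the server could code across files, so that one transmission restores different files at different nodes. We allow all three at once.

The answer has a simple form. Let $a$ be the cost of storing one file at all nodes for one slot, and let $A$ be the time between two requests of a node for that file. With many identical nodes, the best policy that treats files separately has cost per slot

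$$a-\sup_{\tau\ge1}\frac{\big(\mathbb E[a\min(A,\tau)-1]\big)^+}{\tau}$$

for this file. Arbitrary coding can at best replace it by

$$a-\max_{\tau\ge1}\frac{\mathbb E\big[(a\min(A,\tau)-1)^+\big]}{\tau},$$

and this value is approached when the library has many files of non-negligible popularity. Thus coding moves the positive part inside the expectation.

Earlier work on retention [1], [2] optimizes uncoded placements from request probabilities. Coded caching [3], [4] has lower bounds within constant factors [5], also for arbitrary popularities [6] and for caches updated over time [7]. A placement cost is studied in [8]. These works fill the caches before the requests are known, so their bounds do not cover our setting. With known requests, uncoded scheduling of one file is a lot-sizing problem [9], and for unpopular files it leads to a square-root rule like that of broadcast cycles [10]. We know of no earlier tight bound for retention aware multicast that allows both prediction and coding.

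Several of our tools are borrowed. Serving clients that miss different files with a few parities is due to Birk and Kol [11]. Conditioning successively on decoded files is standard in caching converses such as [5]. Removing files in order of priority comes from multilevel coding [12], [13], and the sliding-window entropy inequality appears in [14]. Tracking entropy while a random set of symbols is revealed is familiar from the area theorem [15]. Our contribution is a weighted combination of these inequalities that is tight for every popularity profile, together with the matching policy.

Summary of Contributions (all for linear storage cost and large caches):

1) For identical nodes we prove a lower bound $\Phi$, up to an error that vanishes for long frames and many nodes. If the server's transmissions ignore the realized requests, the number of nodes can be arbitrary (see Theorem 1).
2) For long frames, we attain $\Phi$ when $a\ge1$, and attain $(1+o(1))\Phi$ when $\Phi/a\to\infty$. The caches hold only whole files (see Theorem 2).
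3) We show that, with many identical nodes, coding across files is needed exactly when $a<1$, and that prediction and coding can be useless separately but useful together (see Theorem 3). We also show that Theorem 1 needs the number of nodes to grow with the library (see Proposition 1).
4) For arbitrary node-dependent probabilities and long frames, we determine the optimum within a constant factor. The worst-case ratio of PRAC to this optimum is $\Theta(\sqrt N)$ (see Theorem 4).

## II. System model and preliminaries

In this section we describe the network, define the classes of policies, and introduce the function that appears in our bounds.

### A. System Model

A server holds $M$ files and multicasts to $N$ nodes during a frame of $T$ slots. We write $[k]=\{1,\dots,k\}$, $x^+=\max(x,0)$ and $x\wedge y=\min(x,y)$. Our assumptions are as follows.

- *Files*: $W_1,\dots,W_M$ are independent and uniform on $F$ bits, where $F$ can be as large as desired. Lengths $|\cdot|$ and entropies are measured in units of $F$ bits. We write $W_Q=(W_m)_{m\in Q}$.
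- *Requests*: Node $n$ requests file $m$ in each slot with probability $p_{mn}$, independently over files, nodes and slots.
- *Caches*: Node $n$ enters slot $t$ holding a string $Z_{nt}$ of any length. The initial content $Z_{n1}$ is an arbitrary function of the files and incurs no download cost.
- *Service*: In slot $t$ the server multicasts a function $X_t$ of the files. The files requested by node $n$ in that slot, and its next content $Z_{n,t+1}$, must be functions of $(Z_{nt},X_t)$.
- *Prediction*: All these functions may depend on all requests of the frame. Given the requests, the lengths of the strings are fixed.

### B. Problem formulation

For a storage price $\alpha>0$, the cost of a policy is

$$\frac1T\,\mathbb E\sum_{t=1}^T\Big(|X_t|+\alpha\sum_{n=1}^N|Z_{nt}|\Big).\tag{1}$$

Let $C$ be its infimum over all policies and all $F$. Randomization does not lower $C$, since we can fix the best outcome of the coins. We also use four restricted classes.

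- A *push policy* has encoding functions $X_t$ that do not depend on the requests. The least cost is $C_{\rm push}$.
- A *file-by-file policy* runs a separate single-file policy for each file.
- In a *policy without prediction*, $Z_{nt}$ does not depend on requests in slot $t$ or later.
- A *PRAC policy* keeps file $m$ at node $n$ in slots $1,\dots,y_{mn}$, with $y_{mn}$ fixed in advance, and multicasts each missed file. The least cost is $C_{\rm PRAC}$. This is the problem of [1, Section III-A].

Clearly $C\le C_{\rm push}$ and $C\le C_{\rm PRAC}$.

### C. The cost of a file

Put $a=\alpha N$. For $0<p<1$, let $q=1-p$ and let $A$ be geometric, with $\Pr(A\ge k)=q^{k-1}$ for $k\ge1$. Define

$$G(\tau)=\mathbb E\big(a(A\wedge\tau)-1\big)^+,\qquad c_\tau(p)=a-\frac{G(\tau)}\tau,\qquad c(p)=\inf_{\tau\ge1}c_\tau(p),\tag{2}$$

where $\tau$ is an integer. For $k\ge0$ also define

$$h(k)=\max(1,ak)-q^{-k}G(k),\tag{3}$$

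and let $\tau(p)$ be the least $k$ with $h(k)\le0$.

**Lemma 1.**

(a) *$h(0)=1$, $\;h(k-1)-h(k)=pq^{-k}G(k)$, and $h(k)\to-\infty$. For each $k$, $h(k)$ is nonincreasing in $p$.*

(b) *$a\tau(p)>1$ and $c(p)=c_{\tau(p)}(p)\in(0,a)$.*

(c) *$\tau c_\tau(p)$ is nondecreasing in $\tau$, and $c_\tau(p)\ge a\Pr\big(a(A\wedge\tau)\le1\big)$.*

*Proof.* Let $\beta_i=(ai-1)^+-(a(i-1)-1)^+\in[0,a]$. Then

$$G(k)=\sum_{i=1}^k\beta_iq^{i-1},\qquad h(k)=1-\sum_{i=1}^k\beta_i\big(q^{-(k+1-i)}-1\big),$$

which gives (a).

If $ak\le1$, then $G(k)=0$ and $h(k)=1$. If $ak>1$, then $0<G(k)<ak$ and

$$kG(k+1)-(k+1)G(k)=akq^k-G(k)=q^kh(k).$$

Since $h$ is nonincreasing, $G(k)/k$ is largest at $k=\tau(p)$. This gives (b).

Part (c) follows from $G(\tau)-G(\tau-1)\le a$ and $G(\tau)\le a\tau\Pr(a(A\wedge\tau)>1)$. ■

## III. Analytical results for identical nodes

In this section $p_{mn}=p_m$ for all $n$, and $1>p_1\ge\dots\ge p_M>0$. We write $q_m,G_m,h_m,\tau_m$ for the quantities of Section II-C at $p=p_m$, and put

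$$\Phi=\sum_{m=1}^Mc(p_m),\qquad L=\max_m\tau_m.$$

Both depend on $N$ and $\alpha$ only through $a$.

For comparison, a slot in which $k$ nodes lack file $m$ costs a PRAC policy $\alpha(N-k)+1-q_m^k$ for that file. This is concave in $k$, so

$$C_{\rm PRAC}=\sum_m\min(a,\,1-q_m^N).\tag{4}$$

### A. A lower bound for all policies

**Theorem 1.** *For identical nodes and all $M,N,T$,*

$$C_{\rm push}\ge\Phi-\frac{aML}T,\qquad C\ge\Phi-aML\left(\frac1T+\sqrt{\frac{3^M}N}\right).$$

The proof has two steps. We first express the storage that a typical node needs in terms of the transmissions alone. We then show that no sequence of transmissions makes both the storage and the download small.

Call any sequence $X_1,\dots,X_T$ of functions of the files a *broadcast*, and extend it periodically. Choose $s$ uniformly in $[T]$ and let $Y_k=(X_s,\dots,X_{s+k-1})$, with $Y_0$ empty. Independently, let $R_k$ be the set of files that a fictitious node requests in its first $k$ slots, with $R_0=\emptyset$. Entropies are taken over the files for fixed $s$ and $(R_k)$, and $\mathbb E$ then averages over $s$ and $(R_k)$. Define

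$$D=\mathbb E\,H(Y_1),\qquad S_\ell=\sum_{k=1}^\ell\mathbb E\,H(W_{R_k}\mid Y_k,W_{R_{k-1}}).$$

**Lemma 2.** *If $D+aS_\ell\ge\Psi$ for every broadcast, then*

$$C_{\rm push}\ge\Psi-\frac{aM\ell}T,\qquad C\ge\Psi-aM\ell\left(\frac1T+\sqrt{\frac{3^M}N}\right).$$

*Proof.* Fix a policy and the requests, and hence a broadcast. Its download cost per slot is at least $D$.

Fix $s\le T-\ell+1$. Let $R^n_k$ be the set of files that node $n$ actually requests in slots $s,\dots,s+k-1$. These files are functions of $(Z_{ns},Y_k)$. Therefore

$$\begin{aligned}H(W_{R^n_k}\mid Y_k,W_{R^n_{k-1}})&=I(W_{R^n_k};Z_{ns}\mid Y_k,W_{R^n_{k-1}})\\&\le H(Z_{ns}\mid Y_{k-1},W_{R^n_{k-1}})-H(Z_{ns}\mid Y_k,W_{R^n_k}).\end{aligned}$$

Write $\psi_{sk}(Q,Q')=H(W_{Q'}\mid Y_k,W_Q)$ for $Q\subseteq Q'$. Summing over $k$ gives

$$|Z_{ns}|\ge\sum_{k=1}^\ell\psi_{sk}(R^n_{k-1},R^n_k).\tag{5}$$

We have $0\le\psi_{sk}(Q,Q')\le|Q'\setminus Q|$. Hence the omitted values of $s$, of which there are fewer than $\ell$, contribute at most $M\ell/T$ to $S_\ell$.

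For a push policy, $\psi_{sk}$ does not depend on the requests. Taking expectations in (5) shows that the storage cost per slot is at least $a(S_\ell-M\ell/T)$. This proves the first bound.

For a general policy, let $\pi$ be the law of $(R_{k-1},R_k)$. Let $\delta_{sk}$ be its total variation distance from the empirical law of the $N$ pairs $(R^n_{k-1},R^n_k)$. However $\psi_{sk}$ depends on the requests, its averages under these two laws differ by at most $M\delta_{sk}$. So, for every realization of the requests, the cost per slot is at least

$$D+aS_\ell-\frac{aM\ell}T-\frac{aM}T\sum_{s,k}\delta_{sk}.$$

The $N$ pairs are independent with law $\pi$, which has at most $3^M$ atoms. Thus

$$\mathbb E\,\delta_{sk}\le\sum_\omega\sqrt{\pi(\omega)/N}\le\sqrt{3^M/N}.$$

This proves the second bound. ■

Theorem 1 follows from Lemma 2 and the next inequality, which is the main step.

**Lemma 3.** *Every broadcast satisfies $D+aS_L\ge\Phi$.*

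*Proof.* We use two facts.

First, for $m\notin Q$, independence gives $I(W_m;Y_k\mid W_Q)=1-H(W_m\mid Y_k,W_Q)$. This can only increase when files other than $m$ are added to $Q$.

Second, for every fixed $Q$ and every $k\ge1$,

$$\frac{\mathbb E\,H(Y_{k+1}\mid W_Q)}{k+1}\le\frac{\mathbb E\,H(Y_k\mid W_Q)}k.\tag{6}$$

Indeed, by periodicity the $k$-th increment of $\mathbb E\,H(Y_k\mid W_Q)$ is

$$\frac1T\sum_{t=1}^TH(X_t\mid X_{t-k+1},\dots,X_{t-1},W_Q),$$

which is nonincreasing in $k$.

*Step 1: dividing the information among files.* Define

$$\begin{aligned}u_m(k)&=\mathbb E\,I\big(W_m;Y_k\mid W_{R_{k-1}\cup[m-1]}\big),\\ e_m(k)&=\mathbb E\Big[1_{m\in R_k\setminus R_{k-1}}\;I\big(W_m;Y_k\mid W_{R_{k-1}\cup(R_k\cap[m-1])}\big)\Big].\end{aligned}$$

The information in $u_m(k)$ is zero if $m\in R_{k-1}$ and is at most one otherwise. Given $s$ and a set $R_{k-1}$ not containing $m$, file $m$ enters $R_k$ with probability $p_m$. Together with the first fact, this gives

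$$0\le e_m(k)\le p_mu_m(k),\qquad u_m(k)\le q_m^{k-1}.\tag{7}$$

By the chain rule, $\sum_me_m(k)=\mathbb E\,I(W_{R_k};Y_k\mid W_{R_{k-1}})$. Hence

$$S_L=\sum_m\sum_{k=1}^L\big(p_mq_m^{k-1}-e_m(k)\big)\ge\sum_m\Big(1-q_m^{\tau_m}-\sum_{k=1}^{\tau_m}e_m(k)\Big),\tag{8}$$

because the discarded terms are nonnegative by (7).

*Step 2: an inequality for each tail of the library.* Since $Y_k$ is a function of the files, for every $j\in[M]$ we have

$$\sum_{m\ge j}u_m(k)=\mathbb E\,H\big(Y_k\mid W_{R_{k-1}\cup[j-1]}\big).\tag{9}$$

In particular $D=\sum_mu_m(1)$.

For each $m\ge j$, add $[j-1]$ to the conditioning set in $e_m(k)$. The first fact and the chain rule give

$$\begin{aligned}\sum_{m\ge j}e_m(k)&\le\mathbb E\,I\big(W_{R_k};Y_k\mid W_{R_{k-1}\cup[j-1]}\big)\\&=\mathbb E\,H\big(Y_k\mid W_{R_{k-1}\cup[j-1]}\big)-\mathbb E\,H\big(Y_k\mid W_{R_k\cup[j-1]}\big)\\&\le\sum_{m\ge j}u_m(k)-\frac k{k+1}\sum_{m\ge j}u_m(k+1).\end{aligned}$$

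The last line uses (9), and (6) with $Q=R_k\cup[j-1]$, which is independent of $s$. Thus the numbers

$$d_m(k)=\frac{u_m(k)-e_m(k)}k-\frac{u_m(k+1)}{k+1}$$

satisfy $\sum_{m\ge j}d_m(k)\ge0$ for all $j$ and $k$.

*Step 3: weighting the inequalities.* Let $\mu_m(k)=h_m(k)^+$. By Lemma 1(a) and the order of the popularities,

$$0\le\mu_1(k)\le\dots\le\mu_M(k).$$

So $\sum_m\mu_m(k)d_m(k)$ is a nonnegative combination of tail sums, and is therefore nonnegative. Subtract these quantities, for all $k\ge1$, from $D=\sum_mu_m(1)$. Since $\mu_m(0)=1$ and $\mu_m(k)=0$ for $k\ge\tau_m$, we get

$$D\ge\sum_m\sum_{k=1}^{\tau_m}\frac{(\mu_m(k-1)-\mu_m(k))\,u_m(k)+\mu_m(k)\,e_m(k)}k.$$

Adding $a$ times (8) yields

$$D+aS_L\ge\sum_m\Big(a(1-q_m^{\tau_m})+\sum_{k=1}^{\tau_m}\frac{v_m(k)}k\Big),\tag{10}$$

where

$$v_m(k)=(\mu_m(k-1)-\mu_m(k))\,u_m(k)-(ak-\mu_m(k))\,e_m(k).$$

*Step 4: evaluating one file.* Drop the index $m$. Let $k<\tau$. By (3), $ak-h(k)\le q^{-k}G(k)$. So Lemma 1(a) and (7) give

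$$v(k)\ge q^{-k}G(k)\,\big(pu(k)-e(k)\big)\ge0.$$

Now let $k=\tau$. Since $a\tau>1$, we have $q^{-\tau}G(\tau)=a\tau-h(\tau)$. Lemma 1(a) then gives $h(\tau-1)-ap\tau=qh(\tau)\le0$. By (7),

$$v(\tau)=h(\tau-1)u(\tau)-a\tau e(\tau)\ge qh(\tau)u(\tau)\ge q^\tau h(\tau)=a\tau q^\tau-G(\tau).$$

The term of this file in (10) is therefore at least $a-G(\tau)/\tau=c(p)$. ■

*Remark:* Capacity constraints only remove policies, so Theorem 1 also bounds the capacitated problem. A convex storage cost $g$ with $g(0)=0$ satisfies $g(y)\ge g(1)y$. Hence the bound at price $\alpha g(1)$ applies to the convex problem of [1] as well. We do not claim tightness in these two cases.

### B. A periodic parity algorithm

We now match the bound. The policy divides time into short periods, and every node knows all files just before a period begins. During the period, a node discards some files after their last use. At the end of the period, one burst of parities restores them at all nodes.

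**Algorithm 1** Parity-Refresh

**Input:** A group $\mathcal G$ of files, a period $\tau$, and distinct elements $\xi_m\in\mathbb F_{2^F}$ for $m\in\mathcal G$. Slots in a period are numbered $1,\dots,\tau$.

1. Each node finds, for each $m\in\mathcal G$, the last slot $y_m\le\tau-1$ in which it requests $m$. If there is none, it sets $y_m=0$.
2. File $m$ is a *candidate* at that node if $a(\tau-y_m)>1$. Let $K$ be the number of candidates and let $j=\lfloor\mathbb EK\rfloor$.
3. The node picks $\min(j,K)$ candidates and gives each retention time $y_m$. All its other files get retention time $\tau$.
4. In slot $\tau$, the server multicasts $\sum_{m\in\mathcal G}\xi_m^iW_m$ for $i=0,\dots,j-1$.

**Output:** Each node lacks at most $j$ files in slot $\tau$. It recovers them by solving a Vandermonde system, and then serves the requests of that slot.

The *plain schedule* for one file is the uncoded version. The server multicasts the file in slot $\tau$, and every node uses retention time $y_m$. Since $\tau-y_m$ has the law of $A\wedge\tau$, its cost per slot is

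$$\bar c_\tau(p)=a-\frac{\mathbb E[a(A\wedge\tau)-1]}\tau=c_\tau(p)+\frac{\mathbb E\big(1-a(A\wedge\tau)\big)^+}\tau.\tag{11}$$

Both are push policies. A node needs to know only its own requests, one period ahead.

**Theorem 2.** *For identical nodes, all $M,N,T$ and every $0<\epsilon\le1$,*

$$C_{\rm push}\le(1+3\epsilon)\Phi+\frac{3a}{\epsilon^3}+\frac{aML}T.$$

*If $a\ge1$, then $C_{\rm push}\le\Phi+aML/T$, and no coding is used.*

*Proof.* All our periods are at most $L$. In an incomplete final period the nodes keep the files concerned throughout, which adds at most $aML/T$. It remains to bound the cost of complete periods.

If $a\ge1$, then $\bar c_\tau=c_\tau$ by (11). We use the plain schedule with period $\tau_m$ for each file.

In general, we use that schedule for the files with $a\tau_m>1/\epsilon$. By (11) and Lemma 1(c), such a file costs at most

$$\Big(1+\frac1{a\tau_m}\Big)c(p_m)\le(1+\epsilon)c(p_m).$$

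The remaining files have $1<a\tau_m\le1/\epsilon$. Divide them into at most $\lceil\log_{1+\epsilon}(1/\epsilon)\rceil\le2/\epsilon^2$ groups, in each of which the $\tau_m$ differ by a factor of at most $1+\epsilon$. Run Algorithm 1 on each group $\mathcal G$ with its smallest period $\tau$. By Lemma 1(c),

$$\Phi_{\mathcal G}:=\sum_{m\in\mathcal G}c_\tau(p_m)\le(1+\epsilon)\sum_{m\in\mathcal G}c(p_m).$$

If all candidates were discarded and the burst had length $\mathbb EK$, the cost per slot would be exactly $\Phi_{\mathcal G}$. The actual burst is no longer than this, and each node keeps $(K-j)^+$ candidates. So the actual cost per slot is at most $\Phi_{\mathcal G}+a\,\mathbb E(K-j)^+$.

The variable $K$ is a sum of independent indicators. By Lemma 1(c),

$$\operatorname{Var}K\le\sum_{m\in\mathcal G}\Pr(m\text{ is not a candidate})\le\Phi_{\mathcal G}/a.$$

Since $\mathbb E(K-\mathbb EK)^+\le\frac12\sqrt{\operatorname{Var}K}$, it follows that

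$$a\,\mathbb E(K-j)^+\le a+\tfrac12\sqrt{a\Phi_{\mathcal G}}\le a+\epsilon\Phi_{\mathcal G}+\frac a{16\epsilon}.$$

Summing over the groups and using $(1+\epsilon)^2\le1+3\epsilon$ completes the proof. ■

Taking $\epsilon=(a/\Phi)^{1/4}$ and combining the two theorems gives our main conclusion.

**Corollary 1.** *Fix $a$ and $p_1,\dots,p_M$. Let $C_\infty$ be any limit point of $C$ as $N,T\to\infty$ with $\alpha=a/N$. If $a\ge1$, then $C_\infty=\Phi$. If $a<1$ and $\Phi\ge a$, then*

$$\Phi\le C_\infty\le\big(1+6(a/\Phi)^{1/4}\big)\Phi.$$

*The same holds for $C_{\rm push}$ as $T\to\infty$ with any fixed $N$.*

The function $c(p)$ is positive and nondecreasing. So, for fixed $a$, the last factor tends to one whenever the number of files above some fixed popularity tends to infinity.

### C. When prediction and coding are needed

Let $\bar c(p)=\inf_\tau\bar c_\tau(p)$.

**Theorem 3.** *Consider identical nodes.*

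(a) *As $N,T\to\infty$ with $a$ and the library fixed, the least cost of a file-by-file policy tends to $\sum_m\bar c(p_m)$. If $a<1$, then $\bar c(p)>c(p)$ for every $p\in(0,1)$.*

(b) *Suppose all files have the same popularity $p\ge a$. Then $C_{\rm PRAC}=aM$, and for all $N,T$ no policy without prediction costs less. Moreover $\bar c(p)=a$, whereas $c(p)<a$.*

*Proof.* (a) Plain schedules give the upper bound. For the lower bound, consider one file and any broadcast. Since $\mathbb E\,H(Y_k)\le\min(1,kD)$,

$$D+aS_\ell\ge D+a\,\mathbb E(1-AD)^+-aq^\ell.$$

The function $D\mapsto D+a\,\mathbb E(1-AD)^+$ is continuous on $[0,\infty)$. It is linear between consecutive points $1/\tau$, and it increases for $D\ge1$. At $D=1/\tau$ it equals $\bar c_\tau(p)$. Hence it is always at least $\bar c(p)$. Apply Lemma 2 with $M=1$, let $N,T\to\infty$, and then let $\ell\to\infty$.

If $a<1$, then (11) and $\Pr(A=1)>0$ give $\bar c_\tau(p)>c_\tau(p)\ge c(p)$ for every $\tau$. Also $\bar c_\tau(p)\to a>c(p)$ as $\tau\to\infty$. Thus $\bar c(p)>c(p)$.

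(b) Equation (4) gives $C_{\rm PRAC}=aM$. Take a policy without prediction and fix the requests before slot $t$. If node $n$ requests the set $R$ in slot $t$, then

$$|X_t|\ge H(W_R\mid Z_{nt})\ge\sum_{m\in R}H(W_m\mid Z_{nt},W_{[m-1]}).$$

Averaging over the remaining requests gives

$$\mathbb E|X_t|\ge p\,\big(M-H(Z_{nt})\big)\ge a\big(M-|Z_{nt}|\big).$$

Averaging over the earlier requests, $n$ and $t$ shows that the cost is at least $aM$.

Finally, $a\,\mathbb E(A\wedge\tau)\le a/p\le1$, so $\bar c(p)=a$. Lemma 1(b) gives $c(p)<a$. ■

In case (b), with many nodes, PRAC cannot be improved by coding alone or by file-by-file prediction. With a large library, Parity-Refresh does improve it.

### D. The order of limits

For general policies, Theorem 1 is useful only when $N$ is large in terms of $M$. Our exponential dependence may be far from the truth, but some dependence is necessary.

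**Proposition 1.** *Let $a=1/10$ and let all popularities equal $1/2$. There is an absolute constant $\eta>0$ such that, for every fixed $N$ and $T$,*

$$\limsup_{M\to\infty}C/M\le c(1/2)-\eta.$$

*Proof.* Extend the requests to all integer slots by simulation. After a request, let a node keep the file if and only if its next request for it is at most 10 slots away.

In any slot, a node lacks a given file with probability $\sum_{k>10}k2^{-k-1}=6\cdot2^{-10}$. Call this probability $1-b$. The node both lacks and requests the file with probability $r=2^{-11}$. These states are independent over nodes and files.

We use the delivery scheme of [4]. For each nonempty set $V$ of nodes and each $n\in V$, concatenate the files that $n$ requests and that are held by exactly the nodes of $V\setminus\{n\}$. Multicast the XOR of these $|V|$ strings, padded with zeros. Each node of $V$ can cancel all strings but its own.

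As $M\to\infty$, this XOR has expected length $Mrb^{|V|-1}(1-b)^{N-|V|}+o(M)$. Summing over $V$, the limiting cost per file is at most

$$ab+r/b\le a-0.09\cdot2^{-10}.$$

On the other hand, $G(\tau)=0$ for $\tau\le10$, and $G(\tau)\le0.2\cdot2^{-10}$ for all $\tau$. Hence $c(1/2)\ge a-0.02\cdot2^{-10}$. ■

We next give up the exact constant in order to cover all $M$, all $N$ and all request probabilities.

## IV. Analytical results for heterogeneous nodes

Let the $p_{mn}\in[0,1]$ be arbitrary, and let $0<\alpha\le1$ as in [1]. Let $\ell^*$ be the power of two with $1\le\alpha\ell^*<2$. Put

$$x_m(\ell)=\alpha\ell\sum_n\min(1,\ell p_{mn}).$$

Let $\ell_m$ be the least $\ell\in\{1,2,4,\dots,\ell^*\}$ with $x_m(\ell)\ge1$, or $\ell^*$ if there is none. Define

$$\sigma_m=\frac{\min(1,x_m(\ell_m))}{\ell_m},\qquad\Sigma=\sum_m\sigma_m.$$

**Theorem 4.** *If $0<\alpha\le1$ and $T\ge4/\alpha$, then for all $M$, $N$ and $(p_{mn})$,*

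$$\frac\Sigma{20}\le C\le4\Sigma,\qquad C_{\rm PRAC}\le40\sqrt N\,C.$$

*There are instances satisfying these conditions with $C_{\rm PRAC}\ge(1-o(1))\sqrt{N/2}\;C$ as $N\to\infty$.*

*Proof. Lower bound on $C$.* Fix a policy. Mark each pair $(n,t)$ independently with probability $\alpha$. Let $V_t$ consist of $X_t$ and all $Z_{nt}$ with $(n,t)$ marked. Then $\mathbb E\sum_tH(V_t)$ is at most $T$ times the cost of the policy.

Fix the requests and marks, and renumber the files so that $\ell_1\le\dots\le\ell_M$. Cut $[T]$ into consecutive blocks of length $2\ell_m$, the last possibly shorter, and call them $m$-blocks. Let $\nu_m$ count the $m$-blocks $B$ for which $V_B=(V_t)_{t\in B}$ determines $W_m$. Put

$$J_m=\sum_{m\text{-blocks }B}H(V_B\mid W_{[m-1]}),\qquad J_{M+1}=0.$$

Each $(m+1)$-block is a union of $m$-blocks, so

$$J_m\ge\nu_m+\sum_{m\text{-blocks }B}H(V_B\mid W_{[m]})\ge\nu_m+J_{m+1}.$$

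Hence $\sum_m\nu_m\le J_1\le\sum_tH(V_t)$.

A complete $m$-block determines $W_m$ if some node is marked in its first half and requests $m$ in its second half. Since $\alpha\ell_m<2$, node $n$ does so with probability at least

$$(1-e^{-\alpha\ell_m})(1-e^{-\ell_mp_{mn}})\ge\tfrac14\,\alpha\ell_m\min(1,\ell_mp_{mn}).$$

Nodes are independent, so the block determines $W_m$ with probability at least

$$1-e^{-x_m(\ell_m)/4}\ge\tfrac15\min(1,x_m(\ell_m)).$$

Since $T\ge2\ell_m$, there are at least $T/(4\ell_m)$ complete $m$-blocks. Thus $\mathbb E\nu_m\ge T\sigma_m/20$, and $C\ge\Sigma/20$.

*Upper bounds.* We treat each file separately, in three cases.

If $x_m(\ell_m)<1$, then $\ell_m=\ell^*$ and every $\ell^*p_{mn}$ is less than one. So $\sigma_m=\alpha\ell^*\sum_np_{mn}\ge\sum_np_{mn}$. Storing nothing is a PRAC policy, and it costs at most $\sigma_m$.

If $\ell_m=1$ and $x_m(1)\ge1$, then $\sigma_m=1$. Storing nothing again costs at most $\sigma_m$.

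Otherwise let $\ell=\ell_m/2$. Then $x_m(\ell)<1$, $\alpha\ell<1$ and $\sigma_m=1/(2\ell)$. Multicast the file in slots $\ell,2\ell,\dots$, and let a node keep it during a period only if it requests it in that period. The cost per slot is at most $(1+x_m(\ell))/\ell\le4\sigma_m$.

For PRAC in this last case, store the file throughout the frame at the nodes with $p_{mn}>\alpha$. The cost is at most $P=\sum_n\min(\alpha,p_{mn})$. We have both

$$P\le\alpha N\qquad\text{and}\qquad P\le\sum_n\min(1/\ell,p_{mn})<\frac1{\alpha\ell^2}.$$

Multiplying these gives $P\le\sqrt N/\ell=2\sqrt N\sigma_m$.

Summing over files, $C\le4\Sigma$ and $C_{\rm PRAC}\le2\sqrt N\,\Sigma\le40\sqrt N\,C$.

*Tightness.* Take one file and $p_{1n}=\alpha=N^{-2}$. By (4), $C_{\rm PRAC}=(1-o(1))/N$. Let $\tau=\lceil\sqrt{2N^3}\,\rceil$, and let $T\ge4/\alpha$ be a multiple of $\tau$. In the plain schedule, a node holds the file in slot $i$ of a period with probability at most $(\tau-i)N^{-2}$. Therefore

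$$C\le\frac1\tau+\frac{\tau-1}{2N^3}\le\sqrt2\,N^{-3/2}.\qquad■$$

## V. Numerical Results

We evaluate the formulas of Section III for Poisson requests and short slots. Let a slot have length $d_T$, and put $p=1-e^{-\lambda d_T}$ and $a=\rho d_T$. Here $\lambda$ is the request rate of one node for the file, and $\rho$ is the rent per unit time for holding the file at all nodes.

As $d_T\to0$, the sum for $G$ in Lemma 1 becomes an integral, and

$$\frac{c(p)}a\to1-\max_{t\ge1/\rho}\frac1t\int_{1/\rho}^te^{-\lambda z}\,dz=1-e^{-x},\qquad\text{where }\;x-\ln(1+x)=\frac\lambda\rho,\ x>0.$$

The equation for $x=\lambda t$ is the first-order condition of the maximization.

In the same way, $\bar c(p)/a\to1-e^{-\bar x}$ when $\lambda<\rho$, where $\bar x>0$ solves $1-(1+\bar x)e^{-\bar x}=\lambda/\rho$. When $\lambda\ge\rho$ the limit is one.

TABLE I: Cost per file in units of $\rho$, for long frames and many identical nodes, followed by many files and short slots.

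| $\lambda/\rho$ | 0.01 | 0.1 | 0.5 | 1 | 2 |
|---|---|---|---|---|---|
| PRAC | 1 | 1 | 1 | 1 | 1 |
| Best file-by-file policy | 0.138 | 0.412 | 0.813 | 1 | 1 |
| Best of all policies | 0.138 | 0.403 | 0.743 | 0.883 | 0.970 |

For unpopular files, both optima behave like $\sqrt{2\rho\lambda}$ per unit time, so almost all of the saving is available without coding. For $\lambda\ge\rho$, any saving requires coding across files.

## VI. Conclusion

We studied how far proactive retention aware caching, with linear storage cost and large caches, can be improved by perfect prediction, cache updates and coding. For long frames and many identical nodes, the cost is at least $\sum_mc(p_m)$ for any popularities. Periodic multicast attains this value when $\alpha N\ge1$. Otherwise periodic parities approach it as $\Phi/a$ grows. For heterogeneous nodes and long frames, the possible improvement is $O(\sqrt N)$, and this order is attained.

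Three questions remain open. The first is how quickly $N$ must grow with $M$ for the exact bound to hold for general policies. The second is the exact optimum when popularities differ among nodes. The third is the exact optimum under hard cache capacities.
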